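# Sharp Limits of Implicit Vector Transport on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Cayley SGD and Cayley ADAM (Li et al., 2020) transport momentum on the Stiefel manifold $\mathrm{St}(n,p)$ implicitly: they store it in a Euclidean buffer and project it onto the next tangent space. This shortens the stored vectors. We determine how far the loss can be reduced with a buffer of any finite dimension and any smooth, linear, nonexpansive rules for writing and reading it. The *total leak* is the second-order loss of squared norm, summed over an orthonormal basis. For the projection it equals $(p+1)/2$. We prove four results.

1. For $n\ge p+2$, no implicit transport that matches parallel transport to first order has a smaller total leak.
2. Among implicit transports that are $O(n)$-equivariant to first order, the optimum is exactly $\min\{(p+1)/2,\,n-p-1\}$ for all $n>p$. The projection is therefore optimal in this class if and only if $2n\ge3(p+1)$.
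3. Under first-order $O(n)\times O(p)$-equivariance and for $n\ge p+2$, the leak of the worst single vector can be halved, and no more.
4. On spheres, with no accuracy or symmetry assumption, the projection has the least total leak unless $n\in\{2,4,8\}$.

## 1 Introduction

A momentum method on a manifold adds up gradients that belong to different tangent spaces. Parallel transport moves them without distortion, but it is costly on the Stiefel manifold. One of the two contributions of Li et al. (2020) is a way around this cost. Their momentum stays untouched in an $n\times p$ array while the iterate moves, and it is projected when it is next used. The transport is *implicit*, since reading the array requires only the current point.

The price is that part of each stored vector falls outside the new tangent space and is discarded. An $n\times p$ array, however, is only one possible buffer. One could store a skew-symmetric matrix, a tensor of higher order, or any other features that are linear in the tangent vector. We ask how much of the loss such choices can remove.

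Our first contribution is an inequality that holds for every implicit transport when $n\ge p+2$. If $\ell$ is the total leak and $\kappa$ is the first-order deviation from parallel transport, then
$$\ell+\sqrt{p-1}\,\kappa+\kappa^2\ \ge\ \frac{p+1}{2}.$$
The transport of Li et al. attains equality. Any reduction of its second-order loss thus creates a first-order deviation.

Our second contribution is the exact optimum when this deviation is unrestricted, but the transport does not depend on the orthonormal basis of $\mathbb R^n$. There is a transition at $2n=3(p+1)$. For taller matrices, no buffer improves on the total leak of the projection. For matrices closer to square, a skew-symmetric buffer is strictly better, and it is optimal. A specific mixture of the two buffers halves the leak of the worst single vector. For $n\ge p+2$, this is optimal among transports that are also independent of the basis of $\mathbb R^p$.

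Finally, for $p=1$ we remove the accuracy and symmetry assumptions altogether. We show that any implicit transport with a smaller total leak than the projection yields a global frame of the sphere. This is possible only for $n=2,4,8$.

These results concern the transport itself. They are not lower bounds on the number of optimization steps.

## 2 Related Work

The relevant work falls into two groups: constructions of transports, and geometric inequalities for families of subspaces.

**Transports.** Projection is a standard vector transport (Absil et al., 2008), and Li et al. (2020) merge it with the Cayley update. Isometric alternatives include the Cayley-based transport of Zhu (2017) and parallel transport (Nguyen & Sommer, 2024). Both use the step that was taken. Kong et al. (2023) evolve position and momentum jointly. Representing tangent vectors by skew-symmetric matrices goes back at least to Edelman et al. (1998), and Brantner (2023) uses such a representation for ADAM.

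Huang et al. (2017) store coordinates in a locally smooth tangent frame. A global frame exists for $p\ge2$ (Sutherland, 1964; see Lam, 1975, and Smith, 1978, for $p\ge3$). For $p=1$ it exists only when $n=2,4,8$ (Bott & Milnor, 1958; Kervaire, 1958). These classical theorems decide when the loss can be zero, but they do not quantify it. We know of no earlier optimal leak bound for $p\ge2$.

**Geometric inequalities.** Every metric connection is induced by an embedding into a trivial bundle (Narasimhan & Ramanan, 1961). Implicit transports therefore realize every possible metric connection. The total leak is a squared Lipschitz constant of the associated map into a Grassmannian. In physics the pulled-back metric is called the quantum metric, and it is bounded below through curvature and calibrations (Roy, 2014; see also arXiv:2612.21554).

For odd $n$, our sphere bound can also be deduced from the calibration by the Euler form (Gluck et al., 1989). For even $n$ the characteristic classes of the tangent bundle vanish, so that argument gives nothing. Our proof covers both parities. It uses holonomy along meridians, a device from the theory of bundles with small curvature (Ruh, 1971; Gromov, 1996). It also uses a length estimate for unitarily invariant norms, of the kind studied by Antezana et al. (2014).

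The proof of Theorem 2 uses a standard bound on partial transposes, known as the maximal negativity of a quantum state (Vidal & Werner, 2002). We include proofs of both auxiliary estimates.

## 3 Preliminary

### 3.1 Stiefel Manifold

Throughout, $n>p\ge1$ and $k=n-p$. The manifold $\mathcal M=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$ carries the Euclidean metric. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. Set $\operatorname{sym}A=(A+A^\top)/2$ and $\operatorname{skew}A=(A-A^\top)/2$.

The orthogonal projection onto the tangent space $T_X$ is $\pi_X(M)=M-X\operatorname{sym}(X^\top M)$. Each $Z\in T_X$ splits as
$$Z=X\Omega+Z_\perp,\qquad \Omega=X^\top Z=-\Omega^\top,\qquad X^\top Z_\perp=0 .$$

### 3.2 Implicit Vector Transport

**Definition 1. Implicit transport:** An implicit transport is a smooth family of linear isometric embeddings $E_X:T_X\to\mathbb R^D$, $X\in\mathcal M$, for some finite $D$. It moves vectors from $X$ to $Y$ by
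$$\tau_{X\to Y}=E_Y^*E_X .$$

This covers all smooth linear rules for writing and reading a buffer that never increase the norm and are exact when the point does not move. Indeed, if contractions $E$ and $R$ satisfy $RE=I$, then $E$ is isometric. For $w$ orthogonal to its range, $\|v+tRw\|^2\le\|v\|^2+t^2\|w\|^2$ holds for all $v$ and $t$. This forces $Rw=0$, so $R=E^*$.

Let $P_X=E_XE_X^*$, and let $Y(t)$ be a smooth curve with $Y(0)=X$ and $Y'(0)=u$. Define $\Lambda_uv=\frac{d}{dt}P_{Y(t)}\big|_{t=0}E_Xv$. Then
$$\|v\|^2-\|\tau_{X\to Y(t)}v\|^2=\|(I-P_{Y(t)})E_Xv\|^2=t^2\|\Lambda_uv\|^2+O(t^3).$$
For any tangent field $V(t)$ along the curve with $V(0)=v$, differentiating $PEV=EV$ gives
$$\Lambda_uv=(I-P_X)\,\frac{d}{dt}\Big|_{t=0}E_{Y(t)}V(t).\tag{1}$$

**Definition 2. Leak and deviation:** The total leak, the worst-vector leak and the deviation are, respectively,
$$\ell=\sup\|\Lambda_u\|^2,\qquad \ell_\infty=\sup\|\Lambda_u\|_{\rm op}^2,\qquad \kappa=\sup\,\lim_{t\to0}\frac{\big\|\tau_{X\to Y(t)}-\pi_{Y(t)}|_{T_X}\big\|}{|t|}.$$
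The suprema run over $X\in\mathcal M$ and unit vectors $u\in T_X$.

Thus $\ell$ and $\ell_\infty$ are the leading coefficients of the isometry defect $I-\tau^*\tau$ in the nuclear and operator norms. Projection and parallel transport agree to first order, so $\kappa$ also measures the deviation from parallel transport.

Both leaks allow $v$ to differ from the step direction $u$, as the individual past gradients within a momentum generally do. Testing only $v=u$ would give no obstruction, because the skew transport of Section 4 has $\Lambda_uu=0$.

**Definition 3. First-order equivariance:** Let $g(M)=QMR$ with $Q\in O(n)$ and $R\in O(p)$. A transport respects $g$ to first order if, for every $X$,
$$g^{-1}\circ\tau_{gY\to gX}\circ g-\tau_{Y\to X}=o(\|Y-X\|)\quad\text{as }Y\to X.$$
It is *left-equivariant to first order* if this holds for all $Q$ with $R=I$. It is *bi-equivariant to first order* if this holds for all $Q$ and $R$.

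## 4 Algorithms

Every implicit transport gives a version of Cayley SGD.

> **Algorithm 1: Cayley SGD with a general buffer**
>
> Start from $X\in\mathcal M$ and $m=0\in\mathbb R^D$. With stochastic gradient $\mathcal G$ and momentum coefficient $\beta$, repeat:
>
> 1. Read and update: $Z\gets\beta E_X^*m-\pi_X\mathcal G(X)$.
> 2. Write: $m\gets E_XZ$.
> 3. Move $X$ by a Cayley step in the direction $Z$.

Our optimal transports belong to one family. Its buffer is a pair $(M,W)$, where $M$ is $n\times p$ and $W$ is $n\times n$ and skew-symmetric. For angles $\phi,\psi$, abbreviate $c_\phi=\cos\phi$, $s_\phi=\sin\phi$, and likewise for $\psi$. Define
$$E_XZ=\Big(c_\psi X\Omega+c_\phi Z_\perp,\ \ s_\psi X\Omega X^\top+\tfrac{s_\phi}{\sqrt2}\big(Z_\perp X^\top-XZ_\perp^\top\big)\Big).\tag{2}$$
This map is isometric, with adjoint
$$E_X^*(M,W)=X\big(c_\psi\operatorname{skew}(X^\top M)+s_\psi X^\top WX\big)+(I-XX^\top)\big(c_\phi M+\sqrt2\,s_\phi WX\big).$$
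Replacing $(X,Z)$ by $(QXR,QZR)$ changes the buffer to $(QMR,QWQ^\top)$, so these transports are exactly bi-equivariant. Reading and writing cost $O(n^2p)$, the same order as forming the Cayley generator in Li et al. (2020).

We use three members of the family:

- The **projection** has $\phi=\psi=0$. This is the transport of Li et al.
- The **skew transport** has $\phi=\psi=\pi/2$ and stores only $W$.
- The **mixed transport** has $\phi=\pi/4$ and $\psi=\arctan\sqrt2$.

## 5 Optimality Analysis

We begin with the values attained by the three constructions.

**Proposition 1.** *The projection has $\ell=(p+1)/2$, $\ell_\infty=1$ and $\kappa=0$. The skew transport has $\ell=n-p-1$. The mixed transport has $\ell_\infty\le1/2$.*

The first lower bound needs no symmetry.

**Theorem 1.** *For $n\ge p+2$, every implicit transport satisfies*
$$\ell+\sqrt{p-1}\,\kappa+\kappa^2\ge\frac{p+1}{2}.$$
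*In particular, the projection minimizes $\ell$ among implicit transports that agree with parallel transport to first order.*

At the other extreme, a global orthonormal frame has $\ell=0$. Theorem 1 then gives $\kappa\ge(\sqrt{3p+1}-\sqrt{p-1})/2$.

The next two theorems allow any deviation.

**Theorem 2.** *For all $n>p$, the minimum of $\ell$ over implicit transports that are left-equivariant to first order is*
$$\min\Big\{\frac{p+1}{2},\ n-p-1\Big\}.$$
*The projection attains it if and only if $2n\ge3(p+1)$. The skew transport attains it if and only if $2n\le3(p+1)$.*

For example, Li et al. reshape a $3\times3$ convolution so that $n=9c_{\rm in}$ and $p=c_{\rm out}$. Their transport is optimal in this class whenever $c_{\rm out}<6c_{\rm in}$. On $\mathrm{St}(520,512)$, in contrast, the skew transport lowers the total leak from $256.5$ to $7$. Whenever the skew transport wins, its $n(n-1)/2$ independent entries are also fewer than the $np$ entries stored by the projection.

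**Theorem 3.** *For $n\ge p+2$, the minimum of $\ell_\infty$ over implicit transports that are bi-equivariant to first order is $1/2$. The mixed transport attains it.*

For $p\ge2$, the equivariance hypotheses of Theorems 2 and 3 cannot simply be dropped, because global frames exist. On spheres, the bound on the total leak survives without them.

**Theorem 4.** *Let $p=1$ and $n\ge2$. The minimum of $\ell$ over all implicit transports is $0$ for $n\in\{2,4,8\}$. For every other $n$ it is $1$, and the projection attains it.*

All proofs are in the appendix.

## 6 Conclusion

We have determined the optimal leak of implicit vector transport in four settings.

| Class of implicit transports | Range | Optimum | Attained by |
|---|---|---|---|
| Parallel to first order | $n\ge p+2$ | $\ell=(p+1)/2$ | projection |
| Left-equivariant to first order | $n>p$ | $\ell=\min\{(p+1)/2,\,n-p-1\}$ | projection or skew |
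| Bi-equivariant to first order | $n\ge p+2$ | $\ell_\infty=1/2$ | mixed |
| All | $p=1$, $n\notin\{2,4,8\}$ | $\ell=1$ | projection |

Each bound holds for every buffer dimension, and each is attained by storing at most two matrices. We have not tested whether the smaller leaks of the skew and mixed transports speed up training.

# Appendix

## A Preliminary

We derive one identity that underlies Theorems 1–3. The indices $i,j,r,s$ range over $\{1,\dots,p\}$, and $a,b$ range over $\{p+1,\dots,n\}$. Put
$$X_0=\begin{bmatrix}I_p\\0\end{bmatrix},\qquad T_0=T_{X_0},\qquad u_{ai}=e_ae_i^\top\in\mathbb R^{n\times p},\qquad \xi_{ai}=e_ae_i^\top-e_ie_a^\top\in\mathbb R^{n\times n}.$$
Then $\xi_{ai}X_0=u_{ai}$. The vectors $u_{ai}$ are orthonormal. Their orthogonal complement in $T_0$ is $\mathcal V=\{X_0\Omega:\Omega^\top=-\Omega\}$, which has dimension $p(p-1)/2$.

Given an implicit transport and $Q\in O(n)$, define an isometric embedding $F(Q):T_0\to\mathbb R^D$ by
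$$F(Q)Z=E_{QX_0}(QZ).$$
For skew-symmetric $\xi$, let $\partial_\xi h(Q)=\frac d{dt}h(Qe^{t\xi})|_{t=0}$. Split the derivative of $F$ into two orthogonal parts:
$$\partial_\xi F=F\Gamma_\xi+L_\xi,\qquad \Gamma_\xi=F^*\partial_\xi F,\qquad L_\xi=(I-FF^*)\partial_\xi F.\tag{3}$$
Since $F^*F=I$, the operator $\Gamma_\xi(Q)$ is skew-symmetric. We abbreviate the subscript $\xi_{ai}$ to $ai$.

By (1), $L_{ai}(Q)Z=\Lambda_{Qu_{ai}}(QZ)$. Hence
$$\|L_{ai}(Q)\|^2\le\ell,\qquad\|L_{ai}(Q)\|_{\rm op}^2\le\ell_\infty.\tag{4}$$
The definition of $F$ also gives
$$\Gamma_\xi(Q)Z=\frac d{dt}\Big|_{t=0}Q^\top\tau_{Qe^{t\xi}X_0\to QX_0}\big(Qe^{t\xi}Z\big).\tag{5}$$
For the projection, this operator is $\Gamma^0_\xi Z=\pi_{X_0}(\xi Z)$. Since $\tau_{Y\to X}=\tau_{X\to Y}^*$, equation (5) implies
$$\|\Gamma_{ai}(Q)-\Gamma^0_{ai}\|\le\kappa.\tag{6}$$

Let $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ be the $L^2$ inner product of vector-valued functions on $O(n)$, with Haar probability measure.

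**Lemma 1.** *For $a\ne b$ and all $i,j,r,s$,*
$$
\begin{aligned}
\delta_{ij}\delta_{rs}={}&\langle\!\langle\Gamma_{ai}u_{ar},\Gamma_{bj}u_{bs}\rangle\!\rangle-\langle\!\langle\Gamma_{bj}u_{ar},\Gamma_{ai}u_{bs}\rangle\!\rangle\\
&+\langle\!\langle L_{ai}u_{ar},L_{bj}u_{bs}\rangle\!\rangle-\langle\!\langle L_{bj}u_{ar},L_{ai}u_{bs}\rangle\!\rangle .
\end{aligned}\tag{7}
$$

*Proof.* We have $[\partial_{ai},\partial_{bj}]=\partial_\zeta$, where
$$\zeta=[\xi_{ai},\xi_{bj}]=\delta_{ij}(e_be_a^\top-e_ae_b^\top).$$
The rotation $e^{t\zeta}$ fixes $X_0$, so $(\partial_\zeta F)u_{bs}=F\zeta u_{bs}=-\delta_{ij}Fu_{as}$. Therefore
$$\langle\!\langle Fu_{ar},[\partial_{ai},\partial_{bj}]Fu_{bs}\rangle\!\rangle=-\delta_{ij}\delta_{rs}.$$
By invariance of Haar measure, each $\partial_\xi$ is skew-adjoint. Integration by parts gives
$$\delta_{ij}\delta_{rs}=\langle\!\langle\partial_{ai}Fu_{ar},\partial_{bj}Fu_{bs}\rangle\!\rangle-\langle\!\langle\partial_{bj}Fu_{ar},\partial_{ai}Fu_{bs}\rangle\!\rangle .$$
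Substituting the orthogonal decomposition (3) proves (7). ∎

**Lemma 2.** *If the transport is left-equivariant to first order, then $\Gamma_\xi$ does not depend on $Q$. Moreover, $\Gamma_{ai}u_{br}=0$ for $a\ne b$, and $\Gamma_{ai}u_{ar}\in\mathcal V$.*

*Proof.* Independence of $Q$ follows from (5) and Definition 3.

For $c>p$, let $D_c\in O(n)$ change the sign of coordinate $c$. It fixes $X_0$, so $F(QD_c)Z=F(Q)D_cZ$. Differentiating this identity and using that $\Gamma$ is constant, we obtain
$$D_c\Gamma_\xi Z=\Gamma_{D_c\xi D_c}D_cZ.$$

For $a\ne b$, the matrix $\Gamma_{ai}u_{br}$ is thus negated by both $D_a$ and $D_b$. It is supported in row $a$ and also in row $b$, so it vanishes. The matrix $\Gamma_{ai}u_{ar}$ is fixed by every $D_c$. Its last $k$ rows therefore vanish, so it lies in $\mathcal V$. ∎

## B Proof of Proposition 1

By equivariance it suffices to work at $X_0$. Write
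$$u=\begin{bmatrix}\Theta\\B\end{bmatrix},\qquad v=\begin{bmatrix}\Omega\\C\end{bmatrix},\qquad \xi=\begin{bmatrix}\Theta&-B^\top\\B&0\end{bmatrix},$$
with $\Theta$ and $\Omega$ skew-symmetric. Apply (1) with $Y(t)=e^{t\xi}X_0$ and $V(t)=e^{t\xi}v$. If $E_{X_0}v=(M,W)$, the derivative of the buffer is $(\dot M,\dot W)=(\xi M,\ \xi W-W\xi)$. Its blocks are
$$\dot M_1=c_\psi\Theta\Omega-c_\phi B^\top C,\qquad \dot M_2=c_\psi B\Omega,$$
$$\dot W_{11}=2s_\psi\operatorname{skew}(\Theta\Omega)-\sqrt2s_\phi\operatorname{skew}(B^\top C),$$
$$\dot W_{21}=s_\psi B\Omega-\tfrac{s_\phi}{\sqrt2}C\Theta,\qquad \dot W_{22}=-\tfrac{s_\phi}{\sqrt2}(BC^\top-CB^\top).$$

The orthogonal complement of the range of $E_{X_0}$ has the isometric coordinates
$$\operatorname{sym}M_1,\qquad W_{22},\qquad c_\psi W_{11}-s_\psi\operatorname{skew}M_1,\qquad \sqrt2c_\phi W_{21}-s_\phi M_2 .$$
Consequently,
$$
\begin{aligned}
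\|\Lambda_uv\|^2={}&\|\operatorname{sym}(c_\psi\Theta\Omega-c_\phi B^\top C)\|^2+\tfrac{s_\phi^2}{2}\|BC^\top-CB^\top\|^2\\
&+\|s_\psi c_\psi\operatorname{skew}(\Theta\Omega)+(s_\psi c_\phi-\sqrt2c_\psi s_\phi)\operatorname{skew}(B^\top C)\|^2\\
&+\|(\sqrt2c_\phi s_\psi-s_\phi c_\psi)B\Omega-c_\phi s_\phi C\Theta\|^2 .
\end{aligned}\tag{8}
$$

**Projection.** By definition $\kappa=0$. Equation (8) reduces to $\|\operatorname{sym}(u^\top v)\|^2$. This is at most $\|u\|^2\|v\|^2$, with equality at $u=v=u_{a1}$. So $\ell_\infty=1$.

The adjoint of $v\mapsto\operatorname{sym}(u^\top v)$ sends a symmetric matrix $S$ to the tangent vector with blocks $(\Theta S+S\Theta)/2$ and $BS$. Over an orthonormal basis of symmetric matrices, $\sum_SSAS=(A^\top+\operatorname{tr}(A)I)/2$. This gives
$$\sum_S\|BS\|^2=\tfrac{p+1}2\|B\|^2,\qquad \sum_S\|\Theta S\|^2=\tfrac{p+1}2\|\Theta\|^2,\qquad \sum_S\langle\Theta S,S\Theta\rangle=-\tfrac12\|\Theta\|^2.$$
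Thus $\|\Lambda_u\|^2=\frac p4\|\Theta\|^2+\frac{p+1}2\|B\|^2$, and $\ell=(p+1)/2$.

**Skew transport.** Equation (8) reduces to $\frac12\|BC^\top-CB^\top\|^2$. When $C$ is the matrix unit in position $(b,r)$, this equals $\|Be_r\|^2-B_{br}^2$. Summing over all positions gives $\|\Lambda_u\|^2=(k-1)\|B\|^2$, so $\ell=k-1$.

**Mixed transport.** We first show that
$$\|\operatorname{sym}(B^\top C)\|^2+\tfrac12\|BC^\top-CB^\top\|^2\le\|B\|^2\|C\|^2.\tag{9}$$
Pad both matrices with zeros to make them square. By the singular value decomposition, we may assume $B=\operatorname{diag}(\sigma_\mu)$. The left side of (9) then equals
$$\sum_\mu\sigma_\mu^2C_{\mu\mu}^2+\sum_{\mu<\nu}\Big[\tfrac12(\sigma_\mu C_{\mu\nu}+\sigma_\nu C_{\nu\mu})^2+(\sigma_\mu C_{\nu\mu}-\sigma_\nu C_{\mu\nu})^2\Big].$$
Each bracket is at most $(\sigma_\mu^2+\sigma_\nu^2)(C_{\mu\nu}^2+C_{\nu\mu}^2)$, which proves (9).

For the mixed angles, (8) becomes
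$$\Big\|\operatorname{sym}\Big(\frac{\Theta\Omega}{\sqrt3}-\frac{B^\top C}{\sqrt2}\Big)\Big\|^2+\frac14\|BC^\top-CB^\top\|^2+\frac29\|\operatorname{skew}(\Theta\Omega)\|^2+\Big\|\frac{B\Omega}{\sqrt6}-\frac{C\Theta}{2}\Big\|^2.$$
For the rest of this proof, let $\theta,\omega,b,c$ denote the norms of $\Theta,\Omega,B,C$. Skew-symmetry gives $\|\Theta\|_{\rm op}\le\theta/\sqrt2$ and $\|\Omega\|_{\rm op}\le\omega/\sqrt2$.

The first three terms together are the squared norm of a sum of two vectors. One depends on $(B,C)$ and has norm at most $bc/\sqrt2$, by (9). The other has norm at most $\|\Theta\Omega\|/\sqrt3\le\theta\omega/\sqrt6$. Hence
$$\|\Lambda_uv\|^2\le\Big(\frac{bc}{\sqrt2}+\frac{\theta\omega}{\sqrt6}\Big)^2+\Big(\frac{b\omega}{\sqrt{12}}+\frac{c\theta}{\sqrt8}\Big)^2 .$$
Subtracting the right side from $\frac12(b^2+\theta^2)(c^2+\omega^2)$ leaves
$$\frac13\theta^2\omega^2+\frac5{12}b^2\omega^2+\frac38c^2\theta^2-\Big(\frac1{\sqrt3}+\frac1{\sqrt{24}}\Big)bc\,\theta\omega .$$
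The two middle terms sum to at least $\sqrt{5/8}\,bc\,\theta\omega$, and $\sqrt{5/8}>0.79>1/\sqrt3+1/\sqrt{24}$. The difference is therefore nonnegative, and $\ell_\infty\le1/2$. ∎

## C Proof of Theorem 1

For a family $N_{ai}(Q)$ of linear maps from $T_0$ to a common Euclidean space, define
$$\mathcal Q(N)=\frac1{k(k-1)}\sum_{a\ne b}\sum_{i,r}\Big[\langle\!\langle N_{ai}u_{ar},N_{bi}u_{br}\rangle\!\rangle-\langle\!\langle N_{bi}u_{ar},N_{ai}u_{br}\rangle\!\rangle\Big].$$
Bound each inner product by half the sum of the two squared norms. For $a\ne b$, the vectors $u_{ar},u_{br}$ with $1\le r\le p$ are orthonormal, so
$$\mathcal Q(N)\le p\,\sup_{a,i,Q}\|N_{ai}(Q)\|^2.\tag{10}$$
Setting $j=i$ and $s=r$ in (7), and using (4) and (10), gives
$$p^2=\mathcal Q(\Gamma)+\mathcal Q(L)\le\mathcal Q(\Gamma)+p\ell.\tag{11}$$

Write $\Gamma=\Gamma^0+\Delta$. Direct computation gives $\Gamma^0_{ai}u_{br}=\delta_{ab}\,g_{ir}$, where
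$$g_{ir}=-X_0\operatorname{skew}(e_ie_r^\top)\in\mathcal V,\qquad\sum_r\|g_{ir}\|^2=\frac{p-1}2 .$$
Expanding the quadratic form,
$$\mathcal Q(\Gamma)=\frac{p(p-1)}2+\frac2k\sum_{a,i,r}\langle\!\langle g_{ir},\Delta_{ai}u_{ar}\rangle\!\rangle+\mathcal Q(\Delta).$$
By (6) and (10), $\mathcal Q(\Delta)\le p\kappa^2$.

The operator $\Delta_{ai}$ is skew-symmetric, so its block from $\mathcal V^\perp$ to $\mathcal V$ has Frobenius norm at most $\kappa/\sqrt2$. For each $a$ and $i$, the Cauchy–Schwarz inequality then gives
$$\sum_r\langle\!\langle g_{ir},\Delta_{ai}u_{ar}\rangle\!\rangle\le\tfrac12\sqrt{p-1}\,\kappa .$$
Inserting these bounds into (11) yields
$$p^2\le\frac{p(p-1)}2+p\sqrt{p-1}\,\kappa+p\kappa^2+p\ell .$$
Dividing by $p$ proves the inequality. By Proposition 1, the projection attains equality. ∎

## D Proof of Theorem 2

Let $\lambda=\min\{(p+1)/2,\,k-1\}$. By Proposition 1 it suffices to prove $\ell\ge\lambda$. This is trivial for $k=1$, so assume $k\ge2$.

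**Step 1: partial transposes.** For a $p^2\times p^2$ matrix $H$ indexed by pairs, define
$$H^\sharp_{(i,r),(j,s)}=H_{(j,r),(i,s)}.$$
This operation is an involution that permutes the entries and fixes $I$. If $\Pi$ is an orthogonal projector, then $2\Pi-I$ is an orthogonal matrix, so its Frobenius norm is $p$. Hence
$$\|\Pi^\sharp\|_{\rm op}\le\tfrac12\big(1+\|(2\Pi-I)^\sharp\|\big)=\frac{p+1}2.\tag{12}$$

**Step 2: the identity in matrix form.** Let $K_{ab}:\mathbb R^{p^2}\to L^2(O(n);\mathbb R^D)$ be the linear map whose $(i,r)$ column is $L_{ai}u_{br}$. Fix $a\ne b$. By Lemma 2 the second term of (7) vanishes, and (7) reads
$$I=G+K_{aa}^*K_{bb}-(K_{ba}^*K_{ab})^\sharp,\qquad G_{(i,r),(j,s)}=\langle\Gamma_{ai}u_{ar},\Gamma_{bj}u_{bs}\rangle .\tag{13}$$
The vectors defining $G$ are constant and lie in $\mathcal V$. Thus $\operatorname{rank}G\le p(p-1)/2$, and $\ker G$ contains a subspace of dimension $p(p+1)/2$.

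Let $\Pi$ be the orthogonal projector onto this subspace, and take the Frobenius inner product of (13) with $\Pi$. The term $G$ drops out. Using $\langle\Pi,H^\sharp\rangle=\langle\Pi^\sharp,H\rangle$ and (12), we get
$$\frac{p(p+1)}2\le\|K_{aa}\|\,\|K_{bb}\|+\frac{p+1}2\|K_{ba}\|\,\|K_{ab}\|.\tag{14}$$

**Step 3: averaging.** Let $x$ be the average of $\|K_{aa}\|^2$ over $a$. Let $y$ be the average of $\|K_{ab}\|^2$ over ordered pairs $a\ne b$. Applying the arithmetic–geometric mean inequality to (14) and averaging gives
$$\frac{2x}{p+1}+y\ge p.$$
On the other hand, (4) gives
$$kp\,\ell\ge\sum_{a,b}\|K_{ab}\|^2=kx+k(k-1)y.$$
Therefore
$$p\ell\ \ge\ x+(k-1)y\ \ge\ \lambda\Big(\frac{2x}{p+1}+y\Big)\ \ge\ \lambda p.\qquad∎$$

## E Proof of Theorem 3

For $2\le j\le p$, let $\sigma_j$ act on $n\times p$ matrices by changing the signs of row $j$ and of column $j$. This map has the form in Definition 3. It fixes $X_0$, the curve $e^{t\xi_{a1}}X_0$, and the field $e^{t\xi_{a1}}u_{a1}$. By (5) and first-order bi-equivariance, it also fixes $\Gamma_{a1}u_{a1}$.

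By Lemma 2, $\Gamma_{a1}u_{a1}=X_0\Omega$ for a skew-symmetric $\Omega$. For $i<j$, the map $\sigma_j$ negates $\Omega_{ij}$. Hence $\Omega=0$.

Now choose $a\ne b$ and set $i=j=r=s=1$ in (7). Both terms involving $\Gamma$ vanish. By (4),
$$1=\langle\!\langle L_{a1}u_{a1},L_{b1}u_{b1}\rangle\!\rangle-\langle\!\langle L_{b1}u_{a1},L_{a1}u_{b1}\rangle\!\rangle\le2\ell_\infty .$$
Proposition 1 supplies the matching upper bound. ∎

## F Proof of Theorem 4

We first show that a slowly varying family of rotations has a continuous logarithm.

**Lemma 3.** *Let $d\ge2$, and let $c:S^d\to SO(m)$ be smooth with $c(y_0)=I$. Suppose that $\|\partial_wc\|_*\le\rho<4$ for all unit tangent vectors $w$. Then $c=e^A$ for a continuous map $A$ from $S^d$ to the skew-symmetric matrices.*

*Proof.* Let a skew-symmetric matrix $A$ have nonzero eigenvalues $\pm\mathrm i\theta_\mu$, with $\theta_\mu>0$. On skew-symmetric matrices, the eigenvalues of $\operatorname{ad}_A$ are among $0$, $\pm\mathrm i\theta_\mu$, and $\mathrm i(\pm\theta_\mu\pm\theta_\nu)$ with $\mu\ne\nu$. Their moduli are at most $\sum_\mu\theta_\mu=\|A\|_*/2$. The differential of the exponential is singular only when such an eigenvalue is a nonzero multiple of $2\pi\mathrm i$. So the exponential is a local diffeomorphism on
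$$U=\{A:\|A\|_*<4\pi\}.$$

Next, let $g(t)=e^{A(t)}$ with $A$ smooth and $A(0)=0$. Then
$$g^{-1}g'=\int_0^1e^{-sA}A'e^{sA}\,ds .$$
The function $f_\varepsilon(A)=\operatorname{tr}(\varepsilon^2I+A^\top A)^{1/2}$ has gradient $A(\varepsilon^2I+A^\top A)^{-1/2}$. This gradient commutes with $A$ and has operator norm at most $1$. Therefore
$$\frac d{dt}f_\varepsilon(A)=\langle\nabla f_\varepsilon,A'\rangle=\langle\nabla f_\varepsilon,g^{-1}g'\rangle\le\|g'\|_* .$$
Integrating and letting $\varepsilon\to0$ gives
$$\|A(t)\|_*\le\int_0^t\|g'(s)\|_*\,ds.\tag{15}$$

For each unit vector $w\perp y_0$, lift the path $t\mapsto c(y_0\cos t+w\sin t)$ through the exponential, starting at $A_w(0)=0$. The lift solves a smooth differential equation in $U$. By (15), for $t\le\pi$ it stays in the compact set $\{\|A\|_*\le\rho\pi\}\subset U$. It therefore exists on $[0,\pi]$ and depends continuously on $w$.

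The endpoints $A_w(\pi)$ lie in the discrete set $U\cap\exp^{-1}(c(-y_0))$. Since $w$ ranges over the connected sphere $S^{d-1}$, they all coincide. The lifts thus define a continuous map on $S^d$. ∎

*Proof of Theorem 4.* For $n=2,4,8$, multiplication by the imaginary complex, quaternion or octonion units gives a global orthonormal frame. Storing coordinates in this frame gives $\ell=0$. The projection has $\ell=1$ for every $n$. It remains to show that $\ell<1$ and $n\ge3$ force $n\in\{4,8\}$.

The transport induces a metric connection $\nabla_uV=E^*\partial_u(EV)$ on the tangent bundle of $S^{n-1}$. By (1), $\partial_u(EV)=E\nabla_uV+\Lambda_uV$. The Gauss equation for this decomposition expresses the curvature as
$$R(u,w)=\Lambda_u^*\Lambda_w-\Lambda_w^*\Lambda_u .$$
Since $\|A^*B\|_*\le\|A\|\|B\|$, it follows that
$$\|R(u,w)\|_*\le2\ell\,\|u\|\,\|w\|.\tag{16}$$

Suppose first that $n=3$. On an oriented orthonormal pair, $R$ is a scalar $K$ times a quarter turn, and (16) gives $|K|\le\ell$. The Gauss–Bonnet formula for a metric connection gives $|\int_{S^2}K|=4\pi$. Hence $\ell\ge1$.

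Now let $n\ge4$ and $\ell<1$. Fix a pole $o$. For $y$ on the equator $S^{n-2}$, let $\gamma(t,y)=o\cos t+y\sin t$. Let $h_t(y):T_o\to T_{\gamma(t,y)}$ be parallel transport for $\nabla$ along this meridian. Fix $y_0$ on the equator and put
$$c(y)=h_\pi(y_0)^{-1}h_\pi(y)\in SO(T_o).$$

Let $w$ be a unit tangent vector of the equator. The field $V=h_t(y)v$ satisfies $\nabla_tV=0$, so $\nabla_t\nabla_wV=R(\partial_t\gamma,\partial_w\gamma)V$. Moreover, $\nabla_wV$ is zero at $t=0$ and equals $(\partial_wh_\pi)v$ at $t=\pi$. Integration gives
$$c^{-1}\partial_wc=\int_0^\pi h_t^{-1}R(\partial_t\gamma,\partial_w\gamma)\,h_t\,dt .$$
Since $\|\partial_t\gamma\|=1$ and $\|\partial_w\gamma\|=\sin t$, inequality (16) yields
$$\|\partial_wc\|_*\le2\ell\int_0^\pi\sin t\,dt=4\ell<4 .$$

By Lemma 3, $c=e^A$ with $A$ continuous. Consider the isometries
$$h_t(y)\,e^{-tA(y)/\pi}:T_o\to T_{\gamma(t,y)}.$$
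For every $y$, they equal the identity at $t=0$ and $h_\pi(y_0)$ at $t=\pi$. They therefore define a continuous trivialization of the tangent bundle of $S^{n-1}$. By Bott & Milnor (1958) and Kervaire (1958), the only spheres of positive dimension with trivial tangent bundle are $S^1$, $S^3$ and $S^7$. Hence $n\in\{4,8\}$. ∎
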